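\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\oO}{\mathcal{O}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\theenumi}{\alph{enumi}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}

\begin{document}

\title[The exact tradeoff for stationary martingale differences]{On the exact tradeoff between error tolerance and deviation frequency for martingales with stationary differences}
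\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the strong law of large numbers for strictly stationary, integrable martingale differences. We study the number of indices at which the averages exceed a given error tolerance (the deviation frequency) and the last such index. First we show, in every separable Banach space and for the tolerances $\eta n^{\alpha-1}$ with $0<\alpha<1$, that the tail of the deviation frequency bounds the tail of the last error index, up to constants and an arbitrarily small relative increase of the tolerance. Second, in Hilbert spaces and for $1/2<\alpha\le 1$, we characterize the finiteness of each moment of both variables by a series in the square function. This is a necessary and sufficient Baum-Katz theorem for stationary martingale differences. In particular, the Hsu-Robbins-Erd\H{o}s theorem holds for them: for a constant tolerance, the mean deviation frequency is finite if and only if the variance is finite. As applications we obtain Heyde's asymptotic formula in the real ergodic case, and a necessary and sufficient condition for the Marcinkiewicz-Zygmund strong law in Hilbert spaces for $1/2<\alpha<1$.
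\end{abstract}

\maketitle

\section{\textbf{Introduction}}

\noindent The strong law of large numbers says that the averages $S_n/n$ leave a neighborhood of their limit only finitely often. It does not say how often, or until when. For centered summands and a sequence of \textit{error tolerances} $\epsilon=(\e_n)_{n\in\NN}$, these two quantities are
\[
\oO_\epsilon=\#\{n\ge 1: \|S_n\|>n\e_n\}\qquad\mbox{and}\qquad \m_\epsilon=\sup\{n\ge1: \|S_n\|>n\e_n\},
\]
the \textit{deviation frequency} and the \textit{last error index}. Estrada, H\"ogele and Steinicke \cite{EHS}, building on \cite{EH}, proposed to quantify martingale convergence by the tradeoff between the decay of $\epsilon$ and the integrability of $\oO_\epsilon$ and $\m_\epsilon$. Their tool is a quantitative first Borel-Cantelli lemma. For the error events $A_n=\{\|S_n\|>n\e_n\}$ and $p\ge1$ it gives
\begin{equation}\label{e:EHS}
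\EE[\oO_\epsilon^p]\le \EE[\m_\epsilon^p]\le p\sum_{n=1}^\infty n^{p-1}\sum_{j=n}^\infty\PP(A_j),
\end{equation}
and they combine it with known upper bounds on $\PP(A_j)$. Two questions remain.
\begin{enumerate}
\item Can the first inequality in \eqref{e:EHS} be reversed? Or can a martingale make very few errors, but make them very late?
\item What is the exact tradeoff? That is, for which martingales and tolerances is $\EE[\oO_\epsilon^p]$ finite?
\end{enumerate}
For real i.i.d.\ summands the answers go back to Hsu and Robbins \cite{HR}, Erd\H{o}s \cite{Er}, Baum and Katz \cite{BK}, and Chow and Lai \cite{CL}. The proofs of the converse statements use independence to show that a random walk which has moved far away is likely to stay far away. A martingale can instead return at once, with probability close to $1$, by risking a very large jump. For general martingales, $\oO_\epsilon$ can therefore have a geometric tail while $\m_\epsilon$ is not integrable (Example~\ref{ex:nonstat}).

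In this article we answer both questions for martingales whose differences $(X_n)$ are strictly stationary. We assume neither mixing nor bounds on conditional laws, and no moment beyond the first. We state the three main results here for $\e_n=\eta n^{\alpha-1}$, $\eta>0$.

\smallskip
\begin{itemize}
\item \textbf{The number of errors controls the last error} (Theorem~\ref{thm:BC}). Let $0<\alpha<1$ and $\delta>0$. There is $C=C(\alpha,\delta)$ such that, in every separable Banach space and for all $k\in\NN$,
\begin{equation}\label{e:intro1}
\PP\big(\m_{(1+\delta)\epsilon}\ge Ck\big)\le C\min\Big\{\PP(\oO_\epsilon\ge k),\ \sum_{n=k}^\infty\frac{\PP(A_n)}{n}\Big\}.
\end{equation}
The series gains a factor $1/n$ over the union bound. For $\alpha=1$ the right-hand side has to be summed over the indices $k,2k,4k,\dots$

\item \textbf{The exact tradeoff} (Theorem~\ref{thm:BK}). Let $1/2<\alpha\le1$ and $p>0$. In every separable Hilbert space, with constants that depend only on $\alpha$ and $p$,
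\begin{equation}\label{e:intro2}
1+\EE[\oO_\epsilon^p]\asymp 1+\EE[\m_\epsilon^p]\asymp 1+\sum_{n=1}^\infty n^{p-1}\PP(A_n)\asymp 1+\sum_{n=1}^\infty n^{p-1}\PP\Big(\sum_{t=1}^n\|X_t\|^2>n^2\e_n^2\Big).
\end{equation}

\item \textbf{The Hsu-Robbins-Erd\H{o}s theorem} (Corollary~\ref{cor:HRE}). In every separable Hilbert space, for a constant tolerance $\e>0$ and with absolute constants,
\begin{equation}\label{e:intro3}
1+\EE[\oO_\e]\asymp 1+\EE[\m_\e]\asymp 1+\e^{-2}\,\EE[\|X_1\|^2].
\end{equation}
\end{itemize}

There is a large literature on Baum-Katz series for martingales. It provides sufficient conditions, together with examples which show that they cannot be weakened over a whole class. We mention Alsmeyer \cite{Al}, Lesigne and Voln\'y \cite{LV}, Hao and Liu \cite{HL}, and Benoist and Quint \cite{BQ}. A version of the Hsu-Robbins-Erd\H{o}s law along subsequences is given in \cite{BKS}. The results closest to ours concern the series $\sum n^{p-1}\PP(A_n)$. For $p<2\alpha-1$, Dedecker and Merlev\`ede \cite{DM} show that it converges if the differences are dominated by a variable with a moment of order $(p+1)/\alpha$. For $p\ge2\alpha-1$ the critical order is $2p/(2\alpha-1)$, by Miao, Yang and Stoica \cite{MYS} and Balka and T\'om\'acs \cite{BT}, and a uniform moment bound of exactly this order does not suffice. (These papers correct the earlier theorem of Stoica that is quoted in \cite[Subsection 4.2]{EHS}.) For identically distributed norms and $p>2\alpha-1$, Giraudo \cite{Gi} shows that the critical moment does suffice.

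In the remaining case $p=2\alpha-1$, which contains complete convergence, \cite[Theorem 2.2]{Gi} assumes $\EE[\|X_1\|^2\ln^+\|X_1\|]<\infty$. Moreover, \cite[Lemma 2.5 and Proposition 2.6]{Gi} assert that no smaller power of the logarithm is enough, even for stationary ergodic differences. Our results contradict these last two statements, and we explain in Remark~\ref{rem:Gi} why they cannot hold. To our knowledge, \eqref{e:intro1}, \eqref{e:intro2} and both directions of \eqref{e:intro3} are new.

The idea behind the proofs is the following. By stationarity, every time can serve as an origin. If most origins see few errors, we find a sequence of \textit{stopping times} of density close to $1$ along which the martingale respects the tolerance, up to a constant factor. Between two of these times Doob's inequality applies, and Kac's formula sums the resulting bounds. A second argument of the same kind shows that a stationary martingale cannot sustain a drift by means of rare large jumps, because such a jump causes an error for a proportionally large number of origins. Stationarity is used throughout, so our results do not cover the urn and branching martingales of \cite{EHS}.

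\section*{\textbf{Organization of the article}}

Section~\ref{s:BC} contains the comparison of the deviation frequency with the last error index. In Section~\ref{s:SLLN} we determine the tradeoff, first in terms of the square function (Subsection~\ref{ss:BK}) and then in terms of moments (Subsection~\ref{ss:HRE}). Section~\ref{s:appl} gives applications to small tolerances and to the Marcinkiewicz-Zygmund law. The examples in Appendix~\ref{s:examples} show the role of the hypotheses.

\section*{\textbf{Preliminaries and notation}}

We write $\NN=\{1,2,\dots\}$ and $\sup\emptyset=0$. Intervals of times are intervals of integers. Let $T$ be an invertible, bimeasurable, measure preserving map of a probability space $(\Omega,\mathcal{A},\PP)$, and let $\fF_t=T^{-t}\fF_0$, $t\in\ZZ$, be an increasing filtration. A sequence of \textbf{stationary martingale differences (MDs)} in a separable Banach space is a sequence $X_t=X_0\circ T^t$ such that $X_0$ is $\fF_0$-measurable, $\EE[\|X_0\|]<\infty$ and $\EE[X_1\,|\,\fF_0]=0$. Every strictly stationary martingale difference sequence has a realization of this form. Ergodicity is assumed only where stated.

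We define $S_t$, $t\in\ZZ$, by $S_0=0$ and $S_t-S_{t-1}=X_t$. The maximal function and the square function are
\[
S_n^*:=\max_{0\le t\le n}\|S_t\|,\qquad Q_n:=\Big(\sum_{t=1}^n\|X_t\|^2\Big)^{1/2},\qquad n\ge0 .
\]
An event $E$ \textit{occurs at time $t$} if $T^t\omega\in E$. We use two facts from ergodic theory, see \cite{Pe}.

The first is the maximal ergodic inequality. For an event $E$, $c>0$ and either choice of sign,
\begin{equation}\label{e:max}
\PP\Big(\sup_{n\ge1}\frac1n\sum_{i=0}^{n-1}\ind_E\circ T^{\pm i}\ge c\Big)\le\frac{\PP(E)}{c}.
\end{equation}
The second concerns the return time $\sigma:=\inf\{t\ge1: T^t\omega\in G\}$ of an event $G$. It is a.s.\ finite on $G$, the induced map $T^\sigma$ preserves $\PP$ restricted to $G$, and Kac's formula gives
\begin{equation}\label{e:Kac}
\EE\Big[\ind_G\sum_{t=1}^{\sigma}f\circ T^t\Big]\le\EE[f]\qquad\mbox{for measurable } f\ge0 .
\end{equation}
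If $G\in\fF_0$, then $\sigma$ is a stopping time. By \eqref{e:Kac} with $f=\|X_0\|$, the martingale $(\ind_GS_{t\wedge\sigma})_{t\ge0}$ is then dominated by an integrable variable. Hence
\begin{equation}\label{e:closed}
\ind_GS_{t\wedge\sigma}=\EE[\ind_GS_\sigma\,|\,\fF_t],\qquad t\ge0 .
\end{equation}
Finally, $x\lesssim y$ means $x\le Cy$, and $x\asymp y$ means $x\lesssim y\lesssim x$. Both sides may be infinite.

\section{\textbf{A quantitative Borel-Cantelli lemma for stationary martingale differences}}\label{s:BC}

\begin{defn}
A \textbf{tolerance} is a positive, nonincreasing sequence $\epsilon=(\e_n)_{n\in\NN}$ such that $b_n:=n\e_n$ is nondecreasing. Put $A_n:=\{\|S_n\|>b_n\}$ and $\oO_\epsilon(N):=\sum_{n=1}^N\ind(A_n)$. Besides $\oO_\epsilon$ and $\m_\epsilon$, we use the \textbf{last index of frequent errors} $\dd_\epsilon$ and the rate $\rho_\epsilon$, defined by
\[
\dd_\epsilon:=\sup\Big\{n\ge1:\oO_\epsilon(n)\ge \frac n3\Big\},\qquad
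\rho_\epsilon(k):=\min\Big\{\PP(\oO_\epsilon\ge k),\ \sum_{n=k}^\infty\frac{\PP(A_n)}{n}\Big\}.
\]
The tolerance is \textbf{decaying with constant $\Lambda$} if
\begin{equation}\label{e:decay}
\sum_{j=1}^n\frac1{b_j}\le \Lambda\,\frac{n}{b_n}\qquad\mbox{for all }n\in\NN .
\end{equation}
\end{defn}

\noindent Every tolerance satisfies $b_n\le b_N\le (N/n)\,b_n$ for $n\le N$. Condition \eqref{e:decay} forces $\Lambda\ge1$. It holds with $\Lambda=1/\theta$ if $n^\theta\e_n$ is nonincreasing for some $\theta\in(0,1]$.

Suppose that $\oO_\epsilon(n)\ge n/r$ for some $n\ge 2rk$, where $r,k\in\NN$. Then at least $n/(2r)$ errors occur in $(k,n]$. Thus $\oO_\epsilon\ge k$ and $\sum_{j>k}\ind(A_j)/j\ge1/(2r)$. By Markov's inequality,
\begin{equation}\label{e:dense}
\PP\big(\oO_\epsilon(n)\ge n/r\mbox{ for some }n\ge2rk\big)\le2r\rho_\epsilon(k),
\qquad\mbox{in particular}\quad \PP(\dd_\epsilon\ge6k)\le6\rho_\epsilon(k).
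\end{equation}

\begin{thm}[\textbf{The deviation frequency controls the last error}]\label{thm:BC}
Consider stationary MDs in a separable Banach space, a tolerance $\epsilon$, and $k\in\NN$.
\begin{enumerate}
\item We have $\PP(S_k^*>27b_k)\le9\,\PP(\dd_\epsilon\ge k)$.
\item If $\epsilon$ is decaying with constant $\Lambda$, then
\[
\PP(\m_{27\epsilon}\ge k)\le\PP(S_n^*>27b_n\mbox{ for some }n\ge k)\le(9+6\Lambda)\,\PP(\dd_\epsilon\ge k).
\]
\item Assume that $b_n/n^\gamma$ is nondecreasing for some $\gamma>0$, and let $\delta>0$. There is a constant $C=C(\gamma,\delta)$ such that
\begin{equation}\label{e:BCsum}
\PP(\m_{(1+\delta)\epsilon}\ge Ck)\le C\sum_{j=0}^\infty\rho_\epsilon(2^jk).
\end{equation}
If, in addition, $\epsilon$ is decaying with constant $\Lambda$, then
\begin{equation}\label{e:BCtail}
\PP(\m_{(1+\delta)\epsilon}\ge Ck)\le C\Lambda\,\rho_\epsilon(k).
\end{equation}
\end{enumerate}
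\end{thm}

\begin{rem}
Item (a) replaces the inequalities of L\'evy and Ottaviani for independent summands. Unlike Doob's inequality, it has no integrated tail on its right-hand side. Estimate \eqref{e:BCtail} applies to $\e_n=\eta n^{\alpha-1}$ for $0<\alpha<1$, which gives \eqref{e:intro1}. It also applies to the nearly optimal tolerances $\eta\sqrt{\ln(n+8)/n}$ and $\eta\sqrt{\ln\ln(n+15)/n}$. For constant tolerances the sum in \eqref{e:BCsum} cannot be reduced to its first term, see Example~\ref{ex:const}.
\end{rem}

The proof rests on the next lemma. Removing a level set of a maximal function in order to obtain a modulus of continuity is the classical method of Lipschitz truncation, see \cite{AF}. Here we count points instead of averaging values, and we need the remaining set of times to be adapted.

\begin{lem}[\textbf{Stopping times that respect the tolerance}]\label{lem:stable}
In the setting of Theorem~\ref{thm:BC} there is an event $G\in\fF_0$ with $\PP(G^c)\le3\,\PP(\dd_\epsilon\ge k)$ such that
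\begin{equation}\label{e:holder}
\|S_t-S_s\|\le9\,b_{\max\{k,\,t-s\}}\qquad\mbox{whenever $G$ occurs at both times } s\le t .
\end{equation}
\end{lem}

\begin{proof}
Call a time $s$ \textit{regular} if $\{\dd_\epsilon<k\}$ occurs at $s$. This means that for every $n\ge k$, fewer than $n/3$ of the times $u\in(s,s+n]$ satisfy $\|S_u-S_s\|>b_{u-s}$.

Let $s\le t$ be regular and let $n\ge\max\{k,t-s\}$. The interval $(t,t+n]$ is contained in $(s,s+2n]$. Hence fewer than $n/3$ of its points $u$ satisfy $\|S_u-S_t\|>b_n$, and fewer than $2n/3$ satisfy $\|S_u-S_s\|>b_{2n}$. Some point satisfies neither, so
\begin{equation}\label{e:regular}
\|S_t-S_s\|\le b_n+b_{2n}\le3b_n .
\end{equation}

Regularity depends on the future. We therefore define
\[
G:=\big\{\mbox{for all }n\ge k,\mbox{ fewer than $n/3$ of the times }s\in(-n,0]\mbox{ satisfy }\|S_0-S_s\|>3b_n\big\}\in\fF_0 .
\]
Suppose that $G$ fails. By \eqref{e:regular}, either the time $0$ is not regular, or for some $n\ge k$ at least a third of the times in $(-n,0]$ are not regular. In the first case the latter statement holds with $n=1$. So \eqref{e:max} gives $\PP(G^c)\le3\,\PP(\dd_\epsilon\ge k)$.

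Finally, let $G$ occur at $s\le t$ and put $n=\max\{k,t-s\}$. Since $(s-n,s]\subseteq(t-2n,t]$, the same counting yields a time $u\in(s-n,s]$ with $\|S_s-S_u\|\le3b_n$ and $\|S_t-S_u\|\le3b_{2n}\le 6b_n$. This proves \eqref{e:holder}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:BC}}]
Put $\beta:=\PP(\dd_\epsilon\ge k)$. Let $G$ be the event of Lemma~\ref{lem:stable} and $\sigma$ its return time. By \eqref{e:Kac} with $f=\ind_{G^c}$ we have $\EE[\ind_G(\sigma-1)]\le3\beta$. Therefore
\begin{equation}\label{e:gaps}
\EE[\ind_G\,\sigma\,\ind\{\sigma\ge2\}]\le6\beta .
\end{equation}
Let $M:=\ind_GS_\sigma^*$ and $n\ge k$. By \eqref{e:holder}, on $G$ we have $\|S_\sigma\|\le9b_n$ if $\sigma\le n$, and $\|S_\sigma\|\le9b_\sigma$ otherwise. By \eqref{e:closed}, the process $(\ind_G\|S_{t\wedge\sigma}\|-9b_n)^+$, $t\ge0$, is a closed submartingale. Doob's weak type inequality gives
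\begin{equation}\label{e:Doob}
\PP(M>18b_n)\le\frac{\EE[(\ind_G\|S_\sigma\|-9b_n)^+]}{9b_n}\le\EE\Big[\ind_G\,\frac{b_\sigma}{b_n}\,\ind\{\sigma>n\}\Big].
\end{equation}

Now suppose that $G$ holds and that $S_n^*>27b_n$ for some $n\ge k$. Choose $t\in[1,n]$ with $\|S_t\|>27b_n$, and let $s$ be the last time in $[0,t]$ at which $G$ occurs. Then $\|S_s\|\le9b_n$ by \eqref{e:holder}. Hence $s<t\le n$, and
\begin{equation}\label{e:excursion}
M\circ T^s\ge\|S_t-S_s\|>18b_n\ge18\,b_{\max\{k,\,s+1\}} .
\end{equation}
For item (a) we take $n=k$, so that $0\le s<k$. We use stationarity, \eqref{e:Doob}, the bound $kb_\sigma/b_k\le\sigma$ for $\sigma>k$, and \eqref{e:gaps}:
\[
\PP(S_k^*>27b_k)\le\PP(G^c)+k\,\PP(M>18b_k)\le3\beta+6\beta .
\]
For item (b) we must add the contribution of the times $s\ge k$ in \eqref{e:excursion}. By \eqref{e:Doob}, \eqref{e:decay} and \eqref{e:gaps}, it is at most
\[
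\sum_{n>k}\PP(M>18b_n)\le\EE\Big[\ind_G\,b_\sigma\sum_{k<n<\sigma}\frac1{b_n}\Big]\le6\Lambda\beta .
\]

It remains to show (c). Let $E:=\{S_n^*>54b_n\mbox{ for some }n\ge6k\}$. On $E$ we have $S_N^*>27b_N$ for some $N=6k2^j$ with $j\ge1$. Items (a) and (b) and \eqref{e:dense} therefore give
\begin{equation}\label{e:PE}
\PP(E)\le54\sum_{j=1}^\infty\rho_\epsilon(2^jk),\qquad\mbox{and}\qquad\PP(E)\le90\Lambda\,\rho_\epsilon(k)\quad\mbox{under \eqref{e:decay}}.
\end{equation}
Fix an integer $r\ge2$ with $216\,r^{-\gamma}\le\delta$. Suppose that $\|S_n\|>(1+\delta)b_n$ for some $n\ge6rk$, and put $\ell:=\lfloor n/r\rfloor$. Then $\ell\ge6k$ and $216\,b_\ell\le\delta b_n$. We distinguish two cases.

In the first case, $E$ fails to occur at some time $s\in[n-2\ell,n-\ell]$. Then $\|S_t-S_s\|\le54b_{2\ell}\le108b_\ell$ for all $t\in[n-\ell,n]$. For these $t$ we obtain $\|S_t\|\ge\|S_n\|-216b_\ell>b_n\ge b_t$. Thus $\oO_\epsilon(n)\ge\ell+1\ge n/r$.

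In the second case, $E$ occurs at all times of $[n-2\ell,n-\ell]$, hence at no fewer than $n/r$ times in $[0,n)$.

Applying \eqref{e:dense} to the first case and \eqref{e:max} to the second, we get
\[
\PP(\m_{(1+\delta)\epsilon}\ge6rk)\le2r\rho_\epsilon(k)+r\,\PP(E).
\]
Together with \eqref{e:PE} this proves (c) with $C=92r$.
\end{proof}

In the following examples $\epsilon$ satisfies the growth assumption of Theorem~\ref{thm:BC}(c), and $\delta>0$ is arbitrary.

\begin{exm}[\textbf{Polynomial probability decay}]
If $\PP(A_n)=O(n^{-q})$ for some $q>0$, then \eqref{e:BCsum} gives $\PP(\m_{(1+\delta)\epsilon}\ge k)=O(k^{-q})$. For arbitrary events, \cite[Example 1]{EHS} needs $q>2$ and yields $O(k^{1-q}\ln k)$. Note that for $q\le1$ the probabilities $\PP(A_n)$ need not be summable.
\end{exm}

\begin{exm}[\textbf{Logarithmic probability decay}]
If $\epsilon$ is decaying and $\PP(A_n)=O((\ln n)^{-1-q})$ for some $q>0$, then \eqref{e:BCtail} gives $\PP(\m_{(1+\delta)\epsilon}\ge k)=O((\ln k)^{-q})$. This is the regime of the law of the iterated logarithm.
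\end{exm}

\begin{exm}[\textbf{Exponential and Weibull type moments}]
If $\EE[\exp(c\,\oO_\epsilon^q)]<\infty$ for some $c,q>0$, then \eqref{e:BCsum} gives $\EE[\exp(c'\,\m_{(1+\delta)\epsilon}^q)]<\infty$ for some $c'>0$.
\end{exm}

\section{\textbf{The tradeoff in the strong law for stationary MDs}}\label{s:SLLN}

\noindent In this section the stationary MDs take values in a separable Hilbert space.

\subsection{\textbf{The tradeoff for Baum-Katz type strong laws}}\label{ss:BK}\hfill

\begin{defn}
Let $0<p\le q<\infty$. A \textbf{moment function of type $(p,q)$} is a map $\Phi:\NN\to(0,\infty)$ with $\Phi(1)=1$ such that $\Phi(n)/n^p$ is nondecreasing and $\Phi(n)/n^q$ is nonincreasing. We set $\Phi(0):=0$ and $\Phi(\infty):=\infty$.
\end{defn}

\begin{thm}[\textbf{Necessary and sufficient Baum-Katz law}]\label{thm:BK}
Consider stationary MDs in a separable Hilbert space. Let $\epsilon$ be a tolerance such that $b_n/n^\alpha$ is nondecreasing for some $\alpha>1/2$, and let $\Phi$ be a moment function of type $(p,q)$. Then
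\begin{align*}
1+\EE[\Phi(\oO_\epsilon)]\asymp1+\EE[\Phi(\m_\epsilon)]
&\asymp1+\sum_{n=1}^\infty\frac{\Phi(n)}{n}\,\PP(\|S_n\|>b_n)\\
&\asymp1+\sum_{n=1}^\infty\frac{\Phi(n)}{n}\,\PP(S_n^*>b_n)
\asymp1+\sum_{n=1}^\infty\frac{\Phi(n)}{n}\,\PP(Q_n>b_n),
\end{align*}
with constants that depend only on $\alpha$, $p$ and $q$. If these quantities are finite for $\epsilon$, then they are finite for $\la\epsilon$, for every $\la>0$.
\end{thm}

\begin{rem}
The choice $\Phi(n)=n^p$ gives \eqref{e:intro2}. The last series involves only the sizes $\|X_t\|$ of the differences. The first series is the one that \cite[Lemma 1(a)]{EHS} obtains for \textit{nested} events, with weights $a_n=\Phi(n)/n$. So for these moments the error events behave as if they were nested, and the inner sum in \eqref{e:EHS} is not needed.
\end{rem}

Good-$\la$ inequalities between $S^*$ and $Q$ require a predictable bound on the jumps. One usually obtains it by removing the large jumps together with their compensator, as in Davis \cite{Da}. For a general martingale this compensator can be large with high probability even if a large jump is very unlikely ever to occur. The next lemma excludes this in the stationary case.

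\begin{lem}[\textbf{Truncation}]\label{lem:trunc}
For $n\in\NN$ and $\la>0$ define
\begin{align*}
Y_t&:=X_t\ind\{\|X_t\|\le\la\}-\EE\big[X_t\ind\{\|X_t\|\le\la\}\,\big|\,\fF_{t-1}\big],\\
\Pi&:=\big\{\|X_t\|>\la\max\{1,t/n\}\mbox{ for some }t\ge1\big\}.
\end{align*}
Then $\PP\big(\sum_{t=1}^n\|X_t-Y_t\|>\la\big)\le7\,\PP(\Pi)$.
\end{lem}

\begin{proof}
Let $J_s:=\#\{i\ge1:\|X_s\|>\la\max\{1,i/n\}\}$. If $\|X_s\|\le\la$, then $J_s=0$. Otherwise $J_s\ge n$ and
\begin{equation}\label{e:J}
\|X_s\|\le\la(J_s+1)/n\le2\la J_s/n .
\end{equation}
Call a time $t$ \textit{covered} if $t\in(s,s+J_s]$ for some $s\in\ZZ$, and \textit{free} otherwise. The event that $t$ is free belongs to $\fF_{t-1}$.

The event $\Pi$ occurs at each of the times $s-J_s,\dots,s-1$. If $1\in(s,s+J_s]$, these times fill at least half of the interval $[s-J_s,0]$. By \eqref{e:max}, the time $1$ is covered with probability at most $2\PP(\Pi)$. Moreover, the intervals $(s,s+J_s]$ that belong to free times $s$ are pairwise disjoint. Hence, by stationarity,
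\begin{equation}\label{e:free}
\EE[J_0\ind\{0\mbox{ is free}\}]=\sum_{s\le0}\PP\big(s\mbox{ is free},\ 1\in(s,s+J_s]\big)\le2\,\PP(\Pi).
\end{equation}

Outside an event of probability $3\PP(\Pi)$ at most, the time $1$ is free and $\Pi$ fails. In that case $J_1=\dots=J_n=0$, and all the times $1,\dots,n$ are free. For these times the martingale property and \eqref{e:J} give
\[
\|X_t-Y_t\|=\big\|\EE[X_t\ind\{\|X_t\|>\la\}\,|\,\fF_{t-1}]\big\|\le w_t:=\frac{2\la}{n}\,\EE\big[J_t\ind\{t\mbox{ is free}\}\,\big|\,\fF_{t-1}\big].
\]
By \eqref{e:free} and Markov's inequality, $\PP(w_1+\dots+w_n>\la)\le4\PP(\Pi)$.
\end{proof}

We can now apply the stopping argument of Burkholder and Gundy, see \cite{Bu73}.

\begin{lem}[\textbf{Good-$\la$ inequality}]\label{lem:good}
Let $(U,V)$ be one of the pairs $(S^*,Q)$ and $(Q,S^*)$. For $n\in\NN$, $x>0$ and $0<\delta\le1/6$,
\[
\PP(U_n>4x)\le36\delta^2\,\PP(U_n>x)+15\,\PP\Big(\sup_{t\ge n}\frac{V_t}{t}>\frac{\delta x}{2n}\Big).
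\]
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:trunc} with $\la:=\delta x$, and put $d:=2\la$, so that $\|Y_t\|\le d$. Let $U',V'$ be the analogues of $U,V$ for the differences $Y_t$. Both increase by at most $d$ in one step. Define the stopping times
\[
\mu:=n\wedge\inf\{t:U'_t>3x/2\},\qquad\nu:=n\wedge\inf\{t:V'_t>d\}.
\]
Let $W$ be the martingale with differences $Y_t\ind\{\mu<t\le\nu\}$, and let $U'',V''$ be the analogues of $U_n,V_n$ for $W$. The martingale $W$ vanishes unless $\mu<\nu$. In that case $U'_n>3x/2$ and $V''\le V'_\mu+V'_\nu\le3d$.

On the event $\{U'_n>3x,\ V'_n\le d\}$ we have $\nu=n$, and so $U''\ge U'_n-U'_\mu>3x/2-d\ge x$. Doob's inequality and the orthogonality of martingale differences give $x^2\,\PP(U''>x)\le\EE[\|W_n\|^2]\le\EE[(V'')^2]$ for both pairs. Therefore
\[
\PP(U'_n>3x,\ V'_n\le d)\le\frac{9d^2}{x^2}\,\PP(U'_n>3x/2)=36\delta^2\,\PP(U'_n>3x/2).
\]
Outside an event of probability $7\PP(\Pi)$ at most, $|U_n-U'_n|\le\la$ and $|V_n-V'_n|\le\la$. Since $36\delta^2\le1$, we obtain
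\[
\PP(U_n>4x)\le36\delta^2\,\PP(U_n>x)+\PP(V_n>\la)+14\,\PP(\Pi).
\]
Finally, $\|X_t\|\le2V_{\max\{t,n\}}$ for $t\ge1$. Hence $\Pi$ and $\{V_n>\la\}$ both imply $\sup_{t\ge n}V_t/t>\la/(2n)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:BK}}]
All constants depend only on $\alpha,p,q$. For $U\in\{S^*,Q\}$ and $\la>0$ put
\[
\ell_U(\la):=\sup\{n\ge1:U_n>\la b_n\},\qquad F_U(\la):=1+\sum_{j=0}^\infty\Phi(2^j)\,\PP(U_{2^j}>\la b_{2^j}).
\]
We write $F_U^N(\la)$ when the sum is restricted to $j\le N$.

\smallskip\noindent\textit{Step 1. Reduction to dyadic indices.} A moment function satisfies
\[
\sum_{j\ge0:\,2^j\le L}\Phi(2^j)\asymp\Phi(L)\asymp\sum_{n=1}^L\frac{\Phi(n)}{n},\qquad L\in\NN.
\]
If $U_{2^j}>2\la b_{2^j}$, then $U_n>\la b_n$ for all $n\in[2^j,2^{j+1})$. If $\ell_U(\la)\ge2^j$, then $U_{2^i}>\la b_{2^i}/2$ for some $i>j$. It follows that
\begin{equation}\label{e:dyadic}
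\begin{aligned}
F_U(2\la)&\lesssim1+\sum_{n=1}^\infty\frac{\Phi(n)}{n}\,\PP(U_n>\la b_n)\lesssim1+\EE[\Phi(\ell_U(\la))]\\
&\asymp1+\sum_{j=0}^\infty\Phi(2^j)\,\PP(\ell_U(\la)\ge2^j)\lesssim F_U(\la/2).
\end{aligned}
\end{equation}

\noindent\textit{Step 2. Changing $\la$ in $F_Q$.} Choose $h\in\NN$ with $2^{h(\alpha-1/2)}\ge2$. Let $j\ge h$, and split $(0,2^j]$ into $2^h$ blocks of equal length. If $Q_{2^j}>\la b_{2^j}$, then the square function of one block exceeds $2^{-h/2}\la b_{2^j}\ge2\la b_{2^{j-h}}$. By stationarity,
\[
\Phi(2^j)\,\PP(Q_{2^j}>\la b_{2^j})\le2^{h(q+1)}\,\Phi(2^{j-h})\,\PP(Q_{2^{j-h}}>2\la b_{2^{j-h}}).
\]
The terms with $j<h$ are bounded by $2^{hq}$. So there is a constant $D\ge1$ such that
\begin{equation}\label{e:doubling}
F_Q^N(\la)\le D\,F_Q^N(2\la)\qquad\mbox{for all }\la>0\mbox{ and }N\le\infty .
\end{equation}

\noindent\textit{Step 3. Comparison of $F_{S^*}$ and $F_Q$.} Define $\delta>0$ by $36\delta^2D^2=1/2$. We apply Lemma~\ref{lem:good} with $n=2^j$ and $x=\la b_n$. Since $\epsilon$ is nonincreasing, the last event in that lemma implies $\ell_V(\delta\la/2)\ge2^j$. Summing over $j\le N$ and using \eqref{e:dyadic}, we get
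\begin{equation}\label{e:rec}
F_U^N(4\la)\le\frac{1}{2D^2}\,F_U^N(\la)+C\,F_V(\delta\la/4).
\end{equation}
First let $U=Q$. Then \eqref{e:doubling} and \eqref{e:rec} give
\[
F_Q^N(\la)\le D^2F_Q^N(4\la)\le\tfrac12F_Q^N(\la)+CD^2F_{S^*}(\delta\la/4).
\]
For finite $N$ the term $\frac12F_Q^N(\la)$ is finite and can be absorbed. Letting $N\to\infty$ and using \eqref{e:doubling} again, we obtain $F_Q(\la)\lesssim F_Q(4\la/\delta)\lesssim F_{S^*}(\la)$.

Now let $U=S^*$. Then \eqref{e:rec} and \eqref{e:doubling} give $F_{S^*}^N(\la)\le(2D^2)^{-1}F_{S^*}^N(\la/4)+C'F_Q(\la)$. For finite $N$ the function $F_{S^*}^N$ is bounded. Iteration therefore yields
\[
F_{S^*}^N(\la)\le C'\sum_{i=0}^\infty(2D^2)^{-i}F_Q(4^{-i}\la)\le2C'F_Q(\la).
\]
We have shown that $F_{S^*}(\la)\asymp F_Q(\la)$ for all $\la>0$. By \eqref{e:dyadic} and \eqref{e:doubling}, the last two quantities in the theorem, and also $1+\EE[\Phi(\ell_{S^*}(1))]$, are comparable to $F_Q(1)$.

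\smallskip\noindent\textit{Step 4. The deviation frequency.} Since $\oO_\epsilon\le\m_\epsilon\le\ell_{S^*}(1)$ and $\|S_n\|\le S_n^*$, the first three quantities in the theorem are $\lesssim F_Q(1)$. In the other direction, Step 3 and Theorem~\ref{thm:BC}(a) give
\[
F_Q(1)\lesssim F_{S^*}(27)\le1+9\sum_{j=0}^\infty\Phi(2^j)\,\PP(\dd_\epsilon\ge2^j)\lesssim1+\EE[\Phi(\dd_\epsilon)].
\]
If $\oO_\epsilon(L)\ge L/3$, then $L\le3\oO_\epsilon$, and at least $L/6$ errors occur in $(L/6,L]$. Hence
\[
\Phi(\dd_\epsilon)\le3^q\,\Phi(\oO_\epsilon)\qquad\mbox{and}\qquad\Phi(\dd_\epsilon)\le6^{q+1}\sum_{n=1}^\infty\frac{\Phi(n)}{n}\,\ind(A_n).
\]
So all five quantities are comparable to $F_Q(1)$. The last assertion follows from \eqref{e:doubling}.
\end{proof}

\subsection{\textbf{The tradeoff under moment conditions}}\label{ss:HRE}\hfill

\begin{thm}[\textbf{Optimal moment conditions}]\label{thm:mom}
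Consider stationary MDs in a separable Hilbert space. Let $\e_n=\eta n^{\alpha-1}$ with $\eta>0$ and $1/2<\alpha\le1$, and let $p>0$. Denote by $r_-$ the smaller and by $r_+$ the larger of the numbers
\[
\frac{p+1}{\alpha}\qquad\mbox{and}\qquad\frac{2p}{2\alpha-1}.
\]
Then, with constants that depend only on $\alpha$ and $p$,
\[
1+\EE\big[\|X_0/\eta\|^{r_-}\big]\lesssim1+\EE[\oO_\epsilon^p]\le1+\EE[\m_\epsilon^p]\lesssim1+\EE\big[\|X_0/\eta\|^{r_+}\big].
\]
\end{thm}

\noindent For $p\ne2\alpha-1$ the sufficiency of the moment of order $r_+$ is known \cite{DM,Gi}. For $p=2\alpha-1$ we have $r_-=r_+=2$. The case $\alpha=p=1$ reads as follows.

\begin{cor}[\textbf{Hsu-Robbins-Erd\H{o}s law for stationary MDs}]\label{cor:HRE}
Stationary MDs in a separable Hilbert space satisfy \eqref{e:intro3}. In particular, for every $\e>0$,
\[
\sum_{n=1}^\infty\PP(\|S_n\|>\e n)<\infty\quad\Longleftrightarrow\quad\sum_{n=1}^\infty\PP\Big(\sup_{t\ge n}\frac{\|S_t\|}{t}>\e\Big)<\infty\quad\Longleftrightarrow\quad\EE[\|X_0\|^2]<\infty .
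\]
\end{cor}

By Theorem~\ref{thm:BK}, only a statement about nonnegative stationary sequences remains to be proved. We use the standard selection of maximal dyadic intervals.

\begin{lem}\label{lem:dyadic}
Let $(f_t)$ be a strictly stationary sequence of nonnegative random variables, and let $p,\kappa>0$. Denote by $s_-$ the smaller and by $s_+$ the larger of $s_1:=(1+p)/(1+\kappa)$ and $s_2:=p/\kappa$. Then the series
\[
\Gamma:=\sum_{j=0}^\infty2^{jp}\,\PP\big(f_1+\dots+f_{2^j}>2^{j(1+\kappa)}\big)
\]
satisfies $\Gamma\le\EE[f_1^{s_+}]/(1-2^{-p})$ and $\EE[f_1^{s_-}]\le1+2^{(1+\kappa)s_-}\,\Gamma$.
\end{lem}

\begin{proof}
For an interval $I$ write $f(I):=\sum_{t\in I}f_t$. If $p\ge\kappa$, then $1\le s_1\le s_2$, and convexity gives
\begin{equation}\label{e:convex}
\sum_{t\in I}f_t^{s_1}\le f(I)^{s_1},\qquad|I|\,\big(f(I)/|I|\big)^{s_2}\le\sum_{t\in I}f_t^{s_2}.
\end{equation}
If $p\le\kappa$, then $s_2\le s_1\le1$, and both inequalities are reversed. Write $f(I)=c\,|I|^{1+\kappa}$. Then $f(I)^{s_1}=c^{s_1}|I|^{1+p}$ and $|I|(f(I)/|I|)^{s_2}=c^{s_2}|I|^{1+p}$. So in both cases
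\begin{equation}\label{e:twosided}
\sum_{t\in I}f_t^{s_-}\le c^{s_-}|I|^{1+p},\qquad c^{s_+}|I|^{1+p}\le\sum_{t\in I}f_t^{s_+}.
\end{equation}

Fix $N$ and consider the dyadic intervals $(i2^j,(i+1)2^j]\subseteq(0,2^N]$, $0\le j\le N$. Call such an interval $I$ \textit{heavy} if $f(I)>|I|^{1+\kappa}$. By stationarity,
\begin{equation}\label{e:heavy}
2^{-N}\,\EE\Big[\sum_{I\text{ heavy}}|I|^{1+p}\Big]=\sum_{j=0}^N2^{jp}\,\PP\big(f_1+\dots+f_{2^j}>2^{j(1+\kappa)}\big).
\end{equation}
The maximal heavy intervals are disjoint. The sum of $|I'|^{1+p}$ over all dyadic subintervals $I'$ of a dyadic interval $I$ is at most $|I|^{1+p}/(1-2^{-p})$. Thus \eqref{e:twosided} with $c>1$ gives
\[
(1-2^{-p})\sum_{I\text{ heavy}}|I|^{1+p}\le\sum_{I\text{ maximal heavy}}|I|^{1+p}\le\sum_{t=1}^{2^N}f_t^{s_+}.
\]
Taking expectations and letting $N\to\infty$ proves the first claim.

For the second claim we may assume $f_t\le K$ for a constant $K$, since truncation decreases $\Gamma$ and monotone convergence applies. Take $N$ with $2^{N\kappa}\ge K$. Then $(0,2^N]$ is not heavy. Every maximal heavy interval therefore has a parent that is not heavy, so that $c\le2^{1+\kappa}$ in \eqref{e:twosided}. Outside the heavy intervals we have $f_t\le1$. Hence
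\[
\sum_{t=1}^{2^N}f_t^{s_-}\le2^N+2^{(1+\kappa)s_-}\sum_{I\text{ heavy}}|I|^{1+p},
\]
and \eqref{e:heavy} finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:mom}}]
Take $\Phi(n)=n^p$, $f_t=\|X_t\|^2/\eta^2$ and $\kappa=2\alpha-1$. Then $r_\pm=2s_\pm$ and $F_Q(1)=1+\Gamma$. By the proof of Theorem~\ref{thm:BK}, both $1+\EE[\oO_\epsilon^p]$ and $1+\EE[\m_\epsilon^p]$ are comparable to $F_Q(1)$. Now apply Lemma~\ref{lem:dyadic}.
\end{proof}

\begin{rem}\label{rem:Gi}
Let $\gamma>1$. With $p=\kappa=\gamma-1$, Lemma~\ref{lem:dyadic} states that
\[
\sum_{j=0}^\infty2^{j(\gamma-1)}\,\PP\big(f_1+\dots+f_{2^j}>2^{j\gamma}\big)\le\frac{\EE[f_1]}{1-2^{1-\gamma}} .
\]
This bound uses only the disjointness of the maximal heavy intervals, and is independent of the rest of the article. Lemma 2.5 of \cite{Gi} asserts that the same series diverges for a certain integrable stationary sequence, and so it cannot be correct. The martingale counterexample stated after it, \cite[Proposition 2.6]{Gi}, is likewise excluded for $1/2<\alpha\le1$, because $F_{S^*}(1)\asymp1+\Gamma$. The sufficient conditions of \cite{Gi} are not affected. Neither are the counterexamples of \cite{MYS,BT}, which are not required to be stationary.
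\end{rem}

\begin{exm}[\textbf{Both exponents are attained}]
Let $R,R_t$, $t\in\ZZ$, be i.i.d., nonnegative and integrable, and let $(\xi_t)$ be i.i.d.\ symmetric signs independent of them. For $X_t=\xi_tR_t$, Theorem~\ref{thm:BK} and the classical theorem \cite{BK} show that $\EE[\oO_\epsilon^p]<\infty$ if and only if $\EE[R^{(p+1)/\alpha}]<\infty$. For $X_t=\xi_tR$ we have $Q_n=R\sqrt n$, and the criterion is $\EE[R^{2p/(2\alpha-1)}]<\infty$. So neither exponent in Theorem~\ref{thm:mom} can be improved. The two sequences have the same marginal law. Hence $p=2\alpha-1$ is the only order for which the law of $X_0$ always decides whether $\EE[\oO_\epsilon^p]$ is finite.
\end{exm}

\section{\textbf{Applications}}\label{s:appl}

\subsection{\textbf{The mean deviation frequency for small tolerances}}\hfill

\noindent For i.i.d.\ summands the first limit below is due to Heyde \cite{He}. For the second see Hjort and Fenstad \cite{HF}, who use such limits to compare estimators.

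\begin{cor}[\textbf{Heyde's formula for stationary MDs}]
Consider real-valued, ergodic stationary MDs with $v:=\EE[X_0^2]\in[0,\infty]$, and a standard Brownian motion $B$. Then, for constant tolerances $\e$,
\[
\lim_{\e\searrow0}\e^2\,\EE[\oO_\e]=v\qquad\mbox{and}\qquad\lim_{\e\searrow0}\e^2\,\EE[\m_\e]=v\,\EE\Big[\sup_{0\le t\le1}B_t^2\Big].
\]
\end{cor}

\begin{proof}
By Corollary~\ref{cor:HRE} we may assume $0<v<\infty$. Let $Y_t$ be the truncation at level $\la$ from Lemma~\ref{lem:trunc}. Let $\m'$ and $\m''$ be the last error indices of the stationary MDs $(Y_t)$ and $(X_t-Y_t)$ for the tolerance $\e/2$. Then $\m_\e\le\max\{\m',\m''\}$. We apply Theorem~\ref{thm:mom} with $\alpha=1$, taking $p=2$ for $\m'$ and $p=1$ for $\m''$. For $K>0$ this gives
\[
\EE[(\e^2\m_\e-K)^+]\le\frac{\EE[(\e^2\m')^2]}{K}+\EE[\e^2\m'']\lesssim\frac{\e^4+\la^4}{K}+\e^2+\EE[X_0^2\ind\{|X_0|>\la\}].
\]
Since $\la$ is arbitrary,
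\begin{equation}\label{e:UI}
\lim_{K\to\infty}\limsup_{\e\searrow0}\EE[(\e^2\m_\e-K)^+]=0 .
\end{equation}
By the invariance principle for stationary ergodic MDs \cite[Theorem 23.1]{Bi}, the process $(\e S_{\lfloor t/\e^2\rfloor})_{t\ge0}$ converges in law to $\sqrt v\,B$ on compact real intervals. In particular,
\[
\e^2\sum_{n\le K/\e^2}\PP(|S_n|>\e n)\longrightarrow\int_0^K\PP(vB_1^2>t)\,dt .
\]
The remaining terms contribute at most $\e^2+\EE[(\e^2\m_\e-K)^+]$. Letting $K\to\infty$ proves the first limit.

For the second, fix $u>0$. We apply the invariance principle on $[u,K]$, and use \eqref{e:UI} to discard the errors after time $K/\e^2$. With time inversion, this yields
\[
\PP(\e^2\m_\e\ge u)\longrightarrow\PP\Big(\sup_{t\ge u}\sqrt v\,|B_t|/t>1\Big)=\PP\Big(v\sup_{0\le t\le1}B_t^2>u\Big).
\]
By \eqref{e:UI} the expectations converge as well.
\end{proof}

\subsection{\textbf{The almost sure error tolerance}}\hfill

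\noindent At the other end of the tradeoff one only asks that the number of errors be finite. The square function decides this question too. For the iterated logarithm scale, which we do not treat here, see Stout \cite{Sto} and the converse of Steiger \cite{Ste}.

\begin{thm}[\textbf{Necessary and sufficient Marcinkiewicz-Zygmund law}]\label{thm:MZ}
For stationary MDs in a separable Hilbert space and $1/2<\alpha<1$, the following statements are equivalent.
\begin{enumerate}
\item $\|S_n\|=o(n^\alpha)$ a.s.
\item Almost surely there is $\eta<\infty$ such that $\{n:\|S_n\|>\eta n^\alpha\}$ has upper density less than $1/3$.
\item $Q_n=o(n^\alpha)$ a.s.
\item $Q_n=O(n^\alpha)$ a.s.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (a) implies (b), and (c) implies (d). We show that each of (b) and (d) implies both (a) and (c). Put $r:=1/\alpha\in(1,2)$. We first find events $G\in\fF_0$, of probability arbitrarily close to $1$, whose return times satisfy
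\begin{equation}\label{e:induced}
\EE\big[\ind_G\big((S_\sigma^*)^r+Q_\sigma^r\big)\big]<\infty .
\end{equation}
By \eqref{e:closed} and the inequalities of Doob and Burkholder \cite{Bu88}, the $L^r$ norms of $\ind_GS_\sigma$, $\ind_GS^*_\sigma$ and $\ind_GQ_\sigma$ are comparable. Moreover $\EE[\ind_G\sigma]\le1$ by \eqref{e:Kac}. It is therefore enough that $\|S_\sigma\|$ or $Q_\sigma$ be bounded on $G$ by a constant multiple of $\sigma^\alpha$.

Assume (b) and let $\e_n=\eta n^{\alpha-1}$. Almost surely $\dd_\epsilon$ is finite for some $\eta$, and hence zero for all sufficiently large $\eta$. Lemma~\ref{lem:stable} with $k=1$ gives events $G$ on which $\|S_\sigma\|\le9\eta\sigma^\alpha$, and $\PP(G)\to1$ as $\eta\to\infty$.

Assume (d) and let
\[
G:=\Big\{\sum_{-n<t\le0}\|X_t\|^2\le\eta^2(2n)^{2\alpha}\mbox{ for all }n\ge1\Big\}.
\]
Then $Q_\sigma\le\eta(2\sigma)^\alpha$ on $G$. If the inequality defining $G$ fails for some $n$, the event $\{\sup_tQ_t/t^\alpha>\eta\}$ occurs at all times in $[-2n,-n]$. By \eqref{e:max}, $\PP(G^c)\le2\,\PP(\sup_tQ_t/t^\alpha>\eta)\to0$ as $\eta\to\infty$. This proves \eqref{e:induced} in both cases.

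Let $0=\sigma_0<\sigma_1<\dots$ be the successive times at which $G$ occurs. Under $\PP(\,\cdot\,|\,G)$ the blocks $(X_t)_{\sigma_{i-1}<t\le\sigma_i}$ form a stationary sequence, and $\sum_{t=1}^{\sigma_i}\|X_t\|$ is integrable by \eqref{e:Kac}. By optional stopping, the block sums are stationary martingale differences, and they belong to $L^r$. The Marcinkiewicz-Zygmund law of Woyczy\'nski for such sequences (see \cite[Proposition 2.1]{Cu}) gives $\|S_{\sigma_i}\|=o(i^\alpha)$ a.s. The maximal functions of the blocks are identically distributed and in $L^r$, so they are $o(i^\alpha)$ a.s.

The variables $\zeta_i:=Q_{\sigma_i}^2-Q_{\sigma_{i-1}}^2$ are identically distributed, with a finite moment of order $1/(2\alpha)<1$. Hence $\sum_i\min\{1,\zeta_i/i^{2\alpha}\}$ has a finite mean. Kronecker's lemma gives $Q_{\sigma_i}=o(i^\alpha)$ a.s. Since $\sigma_{i-1}<n\le\sigma_i$ implies $i\le n$, statements (a) and (c) hold a.s.\ on $G$. Letting $\PP(G)\to1$ finishes the proof.
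\end{proof}

\appendix
\section{\textbf{The role of the hypotheses}}\label{s:examples}

\noindent In the following examples all variables are real and all tolerances are constant.

\begin{exm}[\textbf{Stationarity is needed}]\label{ex:nonstat}
Let $\tau$ be an $\NN$-valued random variable with $\EE[\tau]=\infty$. Put $S_n=0$ for $n<\tau$ and $S_\tau=\pm\tau^2$, with an independent symmetric sign. At each later step, an independent fair coin either doubles the current value or sets it to $0$. This is a martingale with $\EE[|S_n|]\le n^2$. For every $\e>0$ the count $\oO_\e$ is bounded by a geometric variable. However, $\m_\e\ge\tau$ on $\{\tau>\e\}$, so that $\EE[\m_\e]=\infty$.
\end{exm}

\begin{exm}[\textbf{The martingale property is needed}]
Let $X_t=\xi_t-\xi_{t-1}$, where the $\xi_t$ are i.i.d.\ and integrable with infinite variance. Then $(X_t)$ is stationary, ergodic and centered, and $S_n=\xi_n-\xi_0$. For every $\e>0$ we have $\EE[\oO_\e]\le2\sum_n\PP(|\xi_0|>\e n/2)<\infty$, although $\EE[X_0^2]=\infty$. Moreover, for $k\ge|\xi_0|/\e$ independence gives
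\[
\PP(\m_\e\ge k\,|\,\xi_0)\ge\frac12\min\Big\{1,\sum_{n\ge k}\PP(|\xi_1|>2\e n)\Big\}.
\]
The sum over $k$ diverges, so that $\EE[\m_\e]=\infty$.
\end{exm}

\begin{exm}[\textbf{Estimate \eqref{e:BCtail} fails for constant tolerances}]\label{ex:const}
Fix $C\ge1$ and $J\in\NN$. Put $k:=J+2$, choose an integer $h\ge2C(Ck+1)$, and let $L:=2^{J+1}h$. A \textit{game} consists of $J+1$ steps. The first step is $\pm h$, with a symmetric sign. In each further step a fair coin either doubles the sum of the previous steps of the game or cancels it. Start an independent game every $L$ steps, put $X_t=0$ between the games, and shift the schedule by an independent uniform phase modulo $L$. This defines stationary MDs.

Suppose that the times $0$ and $1$ do not belong to the same game, which fails with probability $J/L$. Let the next game start at time $u+1$, $u\ge0$. By the choice of $L$, there is no error for the tolerance $1$ once the second game has started. So $\oO_1\ge k$ requires that $u<2^Jh$ and that the first game is never cancelled. Hence
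\[
\PP(\oO_1\ge k)\le(J+h)/L\le2h/L .
\]
For $0\le i<J$, the first game reaches the absolute value $2^ih$ and is then cancelled with probability $2^{-i-1}$. In this case $\m_C\ge Ck$ whenever $Ck\le u+i+1<2^ih/C$. There are at least $2^ih/(2C)$ such values of $u$, each of probability $1/L$. Therefore
\[
\PP(\m_C\ge Ck)\ge\frac{Jh}{4CL}\ge\frac{J}{8C}\,\PP(\oO_1\ge k).
\]
Since $J$ is arbitrary, no constant $C$ satisfies $\PP(\m_C\ge Ck)\le C\,\PP(\oO_1\ge k)$ for all stationary MDs and all $k$.
\end{exm}

\end{document}
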